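# A short proof of relaxation time bounds for two Markov chains on rooted phylogenetic trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spade, Herbei and Kubatko bounded the relaxation times of two Markov chains that sample uniformly from the rooted binary trees with $n$ labeled leaves. One uses subtree prune and regraft (SPR) moves, and the other uses nearest neighbor interchanges (NNI). We give a short, self-contained proof that for $n\ge3$ these relaxation times are at most $\frac49(n-1)^2$ and $4n^4$, respectively. Both bounds follow from one inequality for moves of a single leaf, which is proved by induction on $n$.

*Keywords:* Markov chains; Phylogenetic trees; Relaxation time; Garland's method

## 1. Introduction

The ancestry of a group of species is usually represented by a rooted binary tree whose leaves are the species. There are far too many such trees to list, so statistical inference relies on Markov chains that rearrange a tree one step at a time. A basic question is how quickly these chains approach equilibrium when the target distribution is uniform.

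Aldous (2000) studied the chain on unrooted trees that removes a random leaf and reinserts it on a random edge. He showed that its relaxation time lies between orders $n^2$ and $n^3$. Schweinsberg (2002) obtained the upper bound $O(n^2)$ using distinguished paths, a method developed by Diaconis and Stroock (1991). Féray and Teyssier (2026) proved the stronger result that the mixing time is $O(n^2)$, by coupling two colored trees and analyzing the drift of the color class sizes. When the leaf labels are erased, the spectrum can be found from commutation relations (Fulman, 2009; Féray and Rivera-Lopez, 2025). For rooted labeled trees, Spade et al. (2014) used distinguished paths to bound the relaxation time by $O(n^{5/2})$ for the SPR chain and by $O(n^4)$ for the NNI chain.[^1]

In this note we prove both bounds, the first in the stronger form $O(n^2)$. The main step, Lemma 2, is a rooted version of Schweinsberg's theorem. Its proof evaluates one sum of squares in two ways and needs no distinguished paths, coupling, or estimates on random trees. The only fact about trees behind the induction is that any position for one new leaf is compatible with any position for another.

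Applying lower-order spectral bounds to the projections of an eigenfunction is an established device. It goes back to Garland (1973), and related recursions appear in Carlen et al. (2003) and Oppenheim (2018). Our contribution is the observation that it takes a particularly simple form for labeled trees. The passage from leaf moves to the two chains is a routine comparison in the manner of Diaconis and Saloff-Coste (1993), which we carry out in full.

[^1]: The copy of that paper available for this note ends in its Section 2, after the chains are defined. The two exponents are therefore quoted from memory. No proof below depends on them.

## 2. Background and notation

Let $n\ge3$, and let $\mathsf T_n$ be the set of rooted binary trees with leaves labeled $1,\dots,n$, where the two children of a node are unordered. Every tree is given an extra edge above its root, called the *stem*. A tree with $k$ leaves then has $2k-1$ edges.

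Write $x^{-i}$ for the tree obtained from $x$ by deleting leaf $i$ and its edge, and merging the two edges that remain at the point of attachment. Conversely, write $t+_ie$ for the tree obtained by attaching a new leaf $i$ to the middle of an edge $e$ of $t$. For each $i$, every $x\in\mathsf T_n$ has a unique representation $x=t+_ie$. Here $t=x^{-i}$, and $e$ is one of the
$$m=2n-3$$
edges of $t$.

The two chains of Spade et al. (2014) are as follows.

* **SPR**, with transition matrix $\mathbf P_1$. Choose uniformly one of the $2n-2$ edges other than the stem. Detach the subtree below it, with that edge as its stem, and merge the two edges left at the point of detachment. The resulting two trees have $2n-2$ edges in total. Choose one of these uniformly and attach the stem of the other tree to it.
* **NNI**, with transition matrix $\mathbf P_2$. Choose uniformly one of the $n-2$ internal nodes other than the root. With probability $1/2$, do nothing. Otherwise, exchange a uniformly chosen child of this node with the node's sibling, each carrying its subtree along.

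**Lemma 1.** *The matrices $\mathbf P_1$ and $\mathbf P_2$ are symmetric and have nonnegative eigenvalues.*

*Proof.* For an unordered pair of trees $z$, let $M(x,z)$ count the cuts of $x$ that produce $z$. Cutting and attaching are inverse operations, so $M(x,z)$ also counts the attachments that turn $z$ into $x$. Hence $\mathbf P_1=MM^{\top}/(2n-2)^2$. Each NNI exchange has probability $1/(4(n-2))$ and is undone by an exchange at the same node, so $\mathbf P_2$ is symmetric. Its eigenvalues are nonnegative because $\mathbf P_2(x,x)\ge1/2$. ∎

Both chains are thus reversible with respect to the uniform distribution. The *relaxation time* of such a chain is $\tau_{\rm rel}=1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue. By Lemma 1, ordering the eigenvalues by absolute value would give the same quantity.

All norms and inner products below use counting measure. The variational formula for $\lambda_2$ reads
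$$
\frac1{\tau_{\rm rel}(\mathbf P)}=\min_{\sum f=0,\ \|f\|=1}\mathcal E_{\mathbf P}(f),
\qquad
\mathcal E_{\mathbf P}(f)=\frac12\sum_{x,y}\mathbf P(x,y)\big(f(x)-f(y)\big)^2. \tag{1}
$$

For a real function $u$ on a finite set $E$, let $V(u)$ be the sum of $(u(a)-u(b))^2$ over unordered pairs $\{a,b\}\subseteq E$. Expanding the squares gives, for any $u$ and $v$ on $E$,
$$
V(u)=|E|\sum u^2-\Big(\sum u\Big)^2, \tag{2}
$$
$$
\sum_{a,b\in E}\big(u(a)-v(b)\big)^2=V(u)+V(v)+\Big(\sum u-\sum v\Big)^2\ \ge\ V(u)+V(v). \tag{3}
$$

## 3. Upper bounds on the relaxation time

### 3.1. Moving a single leaf

For $f:\mathsf T_n\to\mathbb R$, define
$$
D_n(f)=\sum_{i=1}^n\sum_t V\big(e\mapsto f(t+_ie)\big),
$$
where $t$ ranges over the trees labeled by $\{1,\dots,n\}\setminus\{i\}$. This is the sum of the squared changes in $f$ over all relocations of one leaf. We use the same notation for any other set of $n$ labels.

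**Lemma 2.** *If $n\ge3$ and $\sum f=0$, then $D_n(f)\ge9\|f\|^2$.*

*Proof.* We use induction on $n$. Put
$$
f_i(t)=\sum_e f(t+_ie),\qquad (Af)(x)=\sum_{i=1}^n f_i(x^{-i}).
$$
Since $\langle g,Af\rangle=\sum_i\langle g_i,f_i\rangle$, the operator $A$ is symmetric. It maps constants to constants, so it preserves the space of functions with sum zero. By (2),
$$
D_n(f)=nm\|f\|^2-\langle f,Af\rangle .
$$
It therefore suffices to treat a unit eigenfunction $Af=\lambda f$ with $\sum f=0$. For this $f$, each $f_i$ has sum zero, and
$$
\lambda=\sum_i\|f_i\|^2,\qquad D_n(f)=nm-\lambda .
$$
If $\lambda=0$, then $D_n(f)=nm\ge9$. This covers $n=3$, where each $f_i$ is defined on a single tree and so vanishes.

Now let $n\ge4$ and $\lambda>0$, and consider
$$
W=\sum_{i<j}\ \sum_{x\in\mathsf T_n}\big(f_i(x^{-i})-f_j(x^{-j})\big)^2 .
$$
Apply (2) to $i\mapsto f_i(x^{-i})$ for each $x$. Every $t$ occurs as $x^{-i}$ exactly $m$ times, so
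$$
W=nm\sum_i\|f_i\|^2-\|Af\|^2=nm\lambda-\lambda^2=\lambda D_n(f). \tag{4}
$$

Next fix $i<j$. Given a tree $s$ on the other $n-2$ labels and edges $a,b$ of $s$, attach $j$ to $a$ and $i$ to $b$. If $a=b$, attach them in either order along that edge. This produces a tree $x$ with
$$
x^{-i}=s+_ja,\qquad x^{-j}=s+_ib .
$$
These equations determine $(s,a,b)$ from $x$, so different triples give different trees. Keeping only these trees and applying (3), we obtain
$$
\begin{aligned}
\sum_x\big(f_i(x^{-i})-f_j(x^{-j})\big)^2
&\ge\sum_s\sum_{a,b}\big(f_i(s+_ja)-f_j(s+_ib)\big)^2\\
&\ge\sum_s\Big[V\big(a\mapsto f_i(s+_ja)\big)+V\big(b\mapsto f_j(s+_ib)\big)\Big].
\end{aligned}
$$
Summed over $i<j$, the last expression is exactly $\sum_iD_{n-1}(f_i)$. By (4) and the induction hypothesis,
$$
\lambda D_n(f)=W\ge\sum_iD_{n-1}(f_i)\ge9\sum_i\|f_i\|^2=9\lambda .
$$
Dividing by $\lambda$ completes the proof. ∎

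### 3.2. The SPR chain

**Theorem 1.** *For $n\ge3$, the SPR chain on $\mathsf T_n$ satisfies $\tau_{\rm rel}\le\frac49(n-1)^2$.*

*Proof.* Starting from $x=t+_ie$, cutting the edge above leaf $i$ and then choosing the edge $e'$ of $t$ leads to $t+_ie'$. For fixed $x$, different pairs $(i,e')$ are different outcomes of the two random choices, each of probability $(2n-2)^{-2}$. Keeping only these outcomes gives
$$
\mathcal E_{\mathbf P_1}(f)\ge\frac1{2(2n-2)^2}\sum_{i,t}\sum_{e,e'}\big(f(t+_ie)-f(t+_ie')\big)^2=\frac{D_n(f)}{(2n-2)^2}.
$$
The result follows from Lemma 2 and (1). ∎

### 3.3. The NNI chain

**Theorem 2.** *For $n\ge3$, the NNI chain on $\mathsf T_n$ satisfies $\tau_{\rm rel}\le4n^4$.*

*Proof.* For an edge $e$ of $t$ other than the stem, let $e^+$ be the edge directly above it. Set
$$
S_{i,t}=\sum_{e\ne\text{stem}}\big(f(t+_ie)-f(t+_ie^+)\big)^2 .
$$
Let $B$ be the subtree of $t$ below $e$, and let $C$ be its sibling. Passing from $t+_ie$ to $t+_ie^+$ replaces $((B,i),C)$ by $((B,C),i)$. This is the NNI that exchanges leaf $i$ with the sibling of its parent. From a given tree, different leaves give different exchanges, each of probability $1/(4(n-2))$. Hence
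$$
\mathcal E_{\mathbf P_2}(f)\ge\frac1{8n}\sum_{i,t}S_{i,t}.
$$

Any two of the $2n-3$ edges of $t$ are joined by a sequence of fewer than $2n$ distinct links $\{e,e^+\}$. By the Cauchy–Schwarz inequality, each term of $V(e\mapsto f(t+_ie))$ is at most $2nS_{i,t}$. There are fewer than $2n^2$ terms, so
$$
D_n(f)\le4n^3\sum_{i,t}S_{i,t}\le32n^4\,\mathcal E_{\mathbf P_2}(f).
$$
Lemma 2 and (1) now give $\tau_{\rm rel}\le32n^4/9\le4n^4$. ∎

## 4. Discussion

Lemma 2 also gives Schweinsberg's theorem with an explicit constant. Placing a new leaf at the top of the stem identifies $\mathsf T_n$ with the unrooted binary trees on $N=n+1$ labeled leaves. In Aldous's chain, each choice of a leaf and a new position has probability $1/(N(2N-5))$. Discarding the moves of the new leaf and arguing as in Theorem 1 bounds the relaxation time by $N(2N-5)/9$ for $N\ge4$.

In view of Aldous's lower bound, Lemma 2 has the correct order in $n$. We make no such claim for Theorems 1 and 2. Their proofs use only moves of single leaves, and moves of larger subtrees may make both chains faster.
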